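# A Short Proof of the Token Trichotomy for Deep Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vo, Pham, Tong and Nguyen showed that tokens in the one-channel, continuous-depth model of Mamba either decay to zero, diverge slowly, or blow up in finite time. We give a short, self-contained proof based on the hidden-state recurrence. The main simplification is in the slow-divergence scenario, where one estimate on the ratio of neighboring tokens replaces three lemmas and a comparison argument. This estimate needs no ordering or size condition on the initial data. It also improves the bound $O((\ln t)^l)$ for the $l$-th token to the sharp order $\Theta(\ln t)$. One clause of the original blow-up theorem, on off-diagonal attention scores, is false. We give a counterexample and prove the corrected statement.

## 1 Introduction

Selective state space models such as Mamba (Gu & Dao, 2024) process a sequence by a linear recurrence whose coefficients depend on the input. To see what many such layers do to a token, Vo et al. (2025) treated depth as time and classified the solutions of the resulting differential equation in one channel. Their proof starts from the unrolled form of the layer, in which each token interacts with all of its predecessors. The classification becomes easier if the recurrence is kept, because each token then needs to be compared only with the one before it.

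### 1.1 Background: Mamba

With one channel, the S6 layer of Mamba sends $(x_1,\dots,x_L)\in\mathbb R^L$ to $(y_1,\dots,y_L)$, where

$$
h_0=0,\qquad h_l=e^{-a\Delta(x_l)}h_{l-1}+x_l^2\Delta(x_l),\qquad y_l=\mu h_lx_l. \tag{1}
$$

The step size is $\Delta(x)=\ln(1+e^{S_\Delta x})>0$. The parameters are $a>0$, $S_\Delta\in\mathbb R$ and $\mu=S_C^\top S_B\in\mathbb R$, where $S_B,S_C\in\mathbb R^N$ are the input and output vectors. The usual hidden state in $\mathbb R^N$ is $h_lS_B$. Unrolling (1) gives $y_l=\sum_{j\le l}P_{lj}x_j$, with the *hidden attention scores*

$$
P_{lj}=\mu\,x_lx_j\,\Delta(x_j)\exp\Big(-a\sum_{k=j+1}^l\Delta(x_k)\Big),\qquad j\le l. \tag{2}
$$

An empty sum is zero, and $P_{lj}=0$ for $j>l$.

### 1.2 Contribution

The main result of Vo et al. consists of their Theorems 4.1, 4.3 and 4.4, together with Lemma 4.2. We treat all of it.

1. We prove their slow-divergence results (Lemma 4.2 and Theorem 4.3), which take up most of the original proof, by one short argument. It has weaker hypotheses and gives the exact order of growth.
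2. We derive their convergence theorem and the blow-up of tokens from a single inequality for $x_l^{-2}$ and the recurrence. This condenses their argument and also covers the case in which an earlier token blows up first.
3. We determine which attention scores blow up, correcting one implication in their Theorem 4.4. Every other assertion in the four statements is proved as stated or in a stronger form.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 sets up the dynamics. Section 4 states the theorems, which are proved in Appendix A.

**Notations.** A prime denotes $d/dt$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $L$, the parameters and the initial data, but not on $t$. The symbols $O$ and $\Theta$ refer to $t\to\infty$.

## 2 Related Work

The recurrence (1) comes from Gu & Dao (2024), and its attention form (2) from Ali et al. (2024). Continuous-depth token dynamics were studied for self-attention by Geshkovski et al. (2023) and for causal attention by Karagodin et al. (2024). Proceeding token by token is standard for causal systems. For Mamba, Nguyen et al. (2026) prove first-token attraction for a normalized flow on the sphere, and Cheng et al. (2027) give finite-depth estimates for a normalized model. These two papers concern different dynamics. We know of no proof of the one-channel classification other than that of Vo et al. (2025).

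For slow divergence, that proof has four stages. It obtains global existence by induction and an integrating factor (their Lemma A.4), and estimates the first token separately (Lemma A.5). It then locates, through a numerical root $r_0\approx2.116$, the range in which $x^2\Delta(x)$ decreases (Lemma A.6). Finally, it argues by ODE comparison that the order of the tokens is preserved, so that each can be estimated through the first (Theorem A.7). We use none of these results.

We do borrow three ideas from Vo et al.: bounding the vector field by its cubic diagonal term, comparing logarithmic derivatives of tokens, and absorbing a polynomial factor into an exponential. The new steps are the bound on ratios of neighboring tokens, started from an artificial zeroth token, and the backward propagation of boundedness in Lemma 4.3.

## 3 Selective State Space Dynamics

The system of Vo et al. is $x_l'=\sum_{j\le l}P_{lj}x_j$. By (1), it reads

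$$
x_l'=\mu h_lx_l,\qquad x_l(0)=x_{l0}\neq0,\qquad l=1,\dots,L. \tag{3}
$$

We assume $\mu\ne0$, since otherwise nothing moves.

We use only the basic existence theorem for ODEs: a smooth vector field on $\mathbb R^n$ has a unique maximal forward solution from each point, and this solution is unbounded if its lifetime is finite (Teschl, 2012, Chapter 2). The first $l$ equations of (3) form a closed system. Let $T_l\in(0,\infty]$ be its lifetime. Thus $x_l$ is defined on $[0,T_l)$, and $T_1\ge\dots\ge T_L$.

Integrating (3) gives

$$
x_l(t)=x_{l0}\exp\Big(\mu\int_0^th_l\,ds\Big). \tag{4}
$$

So $x_l$ keeps its sign, and (1) gives $h_l\ge x_l^2\Delta(x_l)>0$. Hence **$|x_l|$ is strictly decreasing if $\mu<0$ and strictly increasing if $\mu>0$**. This proves all the sign and monotonicity assertions below. The same lower bound on $h_l$ gives

$$
-\frac1{2\mu}\,\big(x_l^{-2}\big)'=\frac{h_l}{x_l^2}\ge\Delta(x_l). \tag{5}
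$$

## 4 Dynamical Properties of Tokens

### 4.1 The three scenarios

| Parameters | Scenario | Size of tokens | Reference |
|---|---|---|---|
| $\mu<0$ | Convergence | $O(t^{-1/2})$ | Theorem 4.1 |
| $\mu>0$, all $S_\Delta x_{l0}<0$ | Slow divergence | $\Theta(\ln t)$ | Theorem 4.2 |
| $\mu>0$, some $S_\Delta x_{l0}>0$ | Fast divergence | Blow-up in finite time | Theorem 4.4 |

### 4.2 Convergence scenario: $\mu<0$

**Theorem 4.1 (Convergence).** *Let $\mu<0$. Then the solution of (3) exists on $[0,\infty)$, and:*

1. *Each $x_l$ keeps its sign, $|x_l|$ is strictly decreasing, and $x_l(t)=O(t^{-1/2})$.*
2. *$P_{lj}(t)=O(1/t)$ for all $l,j$.*

The reason is that (5) forces $x_l^{-2}$ to grow at least linearly. See Appendix A.1.

### 4.3 Slow-divergence scenario: $\mu>0$ and $S_\Delta x_{l0}<0$ for all $l$

**Theorem 4.2 (Slow divergence and its rate).** *Let $\mu>0$ and $S_\Delta x_{l0}<0$ for all $l$. Then the solution of (3) exists on $[0,\infty)$, and:*

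1. *Each $x_l$ keeps its sign, $|x_l|$ is strictly increasing, and $|x_l(t)|=\Theta(\ln t)$.*
2. *$P_{lj}(t)=O((\ln t)^2/t)$ for all $l,j$. In particular, $P_{lj}(t)\to0$.*

The idea is as follows. By (1), the relative growth rate of a token exceeds that of its predecessor by at most $\mu x_l^2\Delta(x_l)$, which is exponentially small in $|x_l|$. Every token grows at least logarithmically. While a token is more than twice its predecessor, the excess is therefore integrable in time, and the ratio of the two stays bounded. The proof is in Appendix A.2.

**Remark 1 (Comparison of rates).** Theorem 4.3 of Vo et al. asserts $x_l=O((\ln t)^l)$ and $P_{lj}\to0$ under the additional hypothesis $S_\Delta x_{L0}\le\dots\le S_\Delta x_{10}\le-2.12$. Theorem 4.2 contains this statement and their Lemma 4.2. They interpret their upper bounds as unequal rates of divergence. In fact, any two tokens stay within a constant factor of each other.

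**Remark 2 (Tokens can change order).** The order preservation used in the original proof can fail. Take $\mu=1$, $S_\Delta=-1$ and initial data $(3,4,4)$, which satisfy the additional hypothesis. Put $\theta=e^{-a\Delta(4)}$. At $t=0$, (1) gives

$$
h_3-h_2=\theta(h_2-h_1)=\theta\big(16\Delta(4)-(1-\theta)\,9\Delta(3)\big).
$$

Since $16\Delta(4)<0.3$ and $9\Delta(3)>0.4$, this is negative once $a$ is so large that $\theta\le1/4$. Then $x_3(t)<x_2(t)$ for small $t>0$.

### 4.4 Fast-divergence scenario: $\mu>0$ and $S_\Delta x_{l0}>0$ for some $l$

The lifetime of a token may end because an earlier token blows up. The next lemma shows that the token itself diverges even then. With Theorem 4.1, it gives the dichotomy that either all tokens tend to zero or all tend to infinity.

**Lemma 4.3 (All tokens diverge).** *Let $\mu>0$ and $1\le l\le L$.*

1. *If $x_l$ is bounded on $[0,T)$, where $T\le T_l$, then so are $x_1,\dots,x_{l-1}$.*
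2. *$|x_l(t)|\to\infty$ as $t\uparrow T_l$.*

**Theorem 4.4 (Fast divergence).** *Let $\mu>0$ and $S_\Delta x_{l0}>0$ for at least one $l$.*

1. *For each such $l$, we have $T_l\le\big(2\mu x_{l0}^2\Delta(x_{l0})\big)^{-1}$. The token $x_l$ and all later tokens tend to infinity in absolute value in finite time.*
2. *Suppose that the solution exists on $[0,T)$ with $T<\infty$, that $|x_{l_0}(t)|\to\infty$ as $t\uparrow T$, and that all other tokens extend continuously to $[0,T]$. Then $l_0=L$. As $t\uparrow T$, we have $P_{LL}\to+\infty$ and $P_{Lj}\to0$ for $j<L$, and all other scores have finite limits. Thus, for $l\ge j$,*
$$P_{lj}(t)\to+\infty\iff j=l_0.$$

Both statements are proved in Appendix A.3.

**Remark 3 (The corrected clause).** Vo et al. state the last equivalence with the condition "$l=l_0$ or $j=l_0$". That condition is necessary, but $l=l_0$ alone is not sufficient. Take $L=2$, $\mu=a=S_\Delta=1$ and initial data $(-1,1)$. The first token exists for all time, by Theorem 4.2 with $L=1$, and the second blows up in finite time. So the hypothesis holds with $l_0=2$. However,

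$$
P_{21}=x_1\Delta(x_1)\,\frac{x_2}{1+e^{x_2}}\longrightarrow0 .
$$

## 5 Concluding Remarks

The one-channel classification follows from three bounds that can be read off the recurrence:

- $h_l\ge x_l^2\Delta(x_l)$ forces decay or growth.
- $h_l\le h_{l-1}+x_l^2\Delta(x_l)$ limits the speed of slow divergence.
- $h_l\ge e^{-a\Delta(x_l)}h_{l-1}$ passes blow-up on to later tokens.

Like the original theorems, ours concern one channel, constant parameters and no normalization. They do not address the higher-dimensional conjecture or the experiments of Vo et al.

## Appendix A: Proofs of the Dynamical Properties

Signs and monotonicity were settled in Section 3.

### A.1 Convergence scenario

**Proof of Theorem 4.1.** Each $|x_l|$ decreases. Hence the solution is bounded, exists for all time, and satisfies $c\le\Delta(x_l)\le C$. By (5), $(x_l^{-2})'\ge2|\mu|c$, so $x_l^2\le1/(2|\mu|ct)$. By (2), $|P_{lj}|\le C|x_lx_j|=O(1/t)$. ∎

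### A.2 Slow-divergence scenario

**Proof of Theorem 4.2.** Put $u_l=-S_\Delta x_l$ and $\kappa=\mu/S_\Delta^2$. Each $u_l$ is positive and increasing, with $u_l'/u_l=\mu h_l$. Since $z/2\le\ln(1+z)\le z$ on $[0,1]$, the recurrence (1) gives

$$
\tfrac12\kappa\,u_l^2e^{-u_l}\ \le\ \mu h_l\ \le\ \mu h_{l-1}+\kappa\,u_l^2e^{-u_l}. \tag{6}
$$

As $u^2e^{-u}\le1$ for $u\ge0$, we get $\mu h_l\le l\kappa$. By (4), the solution exists for all time.

*Lower bound.* The left half of (6) gives $(e^{u_l})'\ge\frac12\kappa u_l^3\ge\frac12\kappa u_l(0)^3$. Introduce the zeroth token $u_0(t)=\ln(t+2)$. Then

$$
e^{u_l(t)}\ge c\,(t+2),\qquad t\ge0,\quad 0\le l\le L. \tag{7}
$$

*Upper bound.* Fix $l\ge1$ and let $q=u_l/u_{l-1}$. We have $u_{l-1}'/u_{l-1}\ge\mu h_{l-1}$: this is an equality for $l\ge2$, and it holds for $l=1$ because $h_0=0$. So the right half of (6) gives

$$
q'=q\Big(\frac{u_l'}{u_l}-\frac{u_{l-1}'}{u_{l-1}}\Big)\le\frac{\kappa\,u_l^3e^{-u_l}}{u_{l-1}(0)}\le Ce^{-3u_l/4}.
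$$

Whenever $q\ge2$, this and (7) yield

$$
q'\le Ce^{-3u_{l-1}/2}\le C(t+2)^{-3/2}.
$$

If $q(t)>2$, integrate from the last earlier time at which $q\le2$, or from $0$ if there is none. We obtain, for all $t$,

$$
q(t)\le\max\{2,q(0)\}+C\int_0^\infty(s+2)^{-3/2}\,ds<\infty .
$$

Thus $u_l\le Cu_{l-1}$ for every $l$, and so $u_l\le C\ln(t+2)$. Together with (7), this proves item 1.

Finally, (2) and (7) give $0<P_{lj}\le\kappa\,u_lu_je^{-u_j}=O((\ln t)^2/t)$ for $j\le l$. ∎

### A.3 Fast-divergence scenario

**Proof of Lemma 4.3.** *Item 1.* By (4), a token $x_k$ is bounded on $[0,T)$ exactly when $\int_0^Th_k\,ds<\infty$. If $x_l$ is bounded and $l\ge2$, then (1) gives $h_l\ge e^{-a\Delta(x_l)}h_{l-1}\ge ch_{l-1}$. Hence $x_{l-1}$ is bounded, and we repeat the argument.

*Item 2.* If the claim fails, then $x_l$ is bounded on $[0,T_l)$, because $|x_l|$ increases. By item 1, the first $l$ tokens are bounded, so $T_l=\infty$. Also $\Delta(x_l)\ge c$, so (5) gives $0<x_l(t)^{-2}\le x_{l0}^{-2}-2\mu ct$ for all $t\ge0$. This is impossible. ∎

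**Proof of Theorem 4.4.** *Item 1.* If $S_\Delta x_{l0}>0$, then $S_\Delta x_l$ increases, so $\Delta(x_l)\ge\Delta(x_{l0})$. By (5),

$$
0<x_l(t)^{-2}\le x_{l0}^{-2}-2\mu\Delta(x_{l0})\,t,\qquad 0\le t<T_l.
$$

This gives the bound on $T_l$. For $k\ge l$ we have $T_k\le T_l<\infty$, and Lemma 4.3(2) gives the blow-up. (The same argument covers $S_\Delta=0$, where $\Delta\equiv\ln2$.)

*Item 2.* If $l_0<L$, then $x_L$ is bounded on $[0,T)$ and $x_{l_0}$ is not, contrary to Lemma 4.3(1). So $l_0=L$, and $h_{L-1}$ is bounded on $[0,T)$.

If $S_\Delta x_{L0}<0$, then $h_L\le h_{L-1}+x_L^2e^{-|S_\Delta x_L|}$ is bounded, and (4) makes $x_L$ bounded, a contradiction. Since $S_\Delta\ne0$ in this scenario, it follows that $S_\Delta x_L>0$, and so $\Delta(x_L)\ge|S_\Delta x_L|$. As $t\uparrow T$, (2) now gives

$$
P_{LL}\ge\mu|S_\Delta|\,|x_L|^3\to+\infty,\qquad |P_{Lj}|\le C|x_L|\,e^{-a|S_\Delta x_L|}\to0\quad(j<L).
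$$

The remaining scores are continuous functions of $x_1,\dots,x_{L-1}$, so they have finite limits. ∎
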